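\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\co}{co}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{The complexity of randomised Itoh--Abe methods\\ for nonsmooth, nonconvex optimisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomised Itoh--Abe methods are line search methods that obey an exact energy dissipation law. On locally Lipschitz functions their accumulation points are known to be Clarke stationary, but the proof waits for search directions whose probability is exponentially small in the dimension $n$. We show that the actual running time depends drastically on the law of the direction. With uniformly distributed directions, the method can need $e^{cn}$ steps to reach approximate stationarity on a semialgebraic function, even from a random starting point. If the direction is instead formed from the slopes along two Gaussian vectors, then on every coercive, locally Lipschitz function the method reaches a $(\delta,\eps)$-Goldstein stationary point in $O(nL^2\Delta/(\delta\eps^3))$ steps, up to logarithmic terms and a start-up cost. Here $L$ is a Lipschitz constant and $\Delta$ is the initial gap. Each step consists of two directional derivatives and one scalar equation, and decreases the objective. No smoothing, gradient sampling or memory is involved. The proof treats the method as a dissipative random billiard, for which we establish a Liouville-type inequality.
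\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{eq:main}
\min_{x\in\RR^n} V(x),
\end{equation}
for a locally Lipschitz function $V$ with compact sublevel sets. No convexity, regularity or piecewise structure is assumed. Riis, Ehrhardt, Quispel and Sch\"onlieb \cite{riis} proposed to solve \eqref{eq:main} by \emph{randomised Itoh--Abe methods}, and proved that all accumulation points of the iterates are almost surely Clarke stationary. Their experiments, in dimensions one and two, suggest that the methods are also efficient. We ask whether such a method can be efficient in high dimension.

There is good reason for doubt. A descent method that only looks at slopes at the current point is typically drawn towards a kink of $V$, where its steps become very short \cite{wolfe,asl}. Random directions cure this in the limit, because a direction eventually falls in the cone of descent at the kink. However, that cone may have exponentially small measure. Methods with polynomial guarantees avoid the difficulty by smoothing $V$ or by combining gradients from a neighbourhood. We show that neither device is needed. An Itoh--Abe method with the right distribution of directions does not linger near kinks in the first place.

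\subsection{The Itoh--Abe step and the choice of direction}

Fix a time step $\tau>0$. Suppose that $V$ is differentiable at $x$ and that $\inner{\nabla V(x),g}<0$. The \emph{local Itoh--Abe step} along $g$ is $x^+=x+tg$, where $t$ is the smallest positive solution of
\begin{equation}\label{eq:step}
V(x+tg)-V(x)=-\frac{t^2}{\tau}.
\end{equation}
This solution exists, since $V(x+tg)-V(x)+t^2/\tau$ is negative for small $t>0$ and tends to $+\infty$. Equation \eqref{eq:step} is the scalar discrete gradient equation of \cite{itoh,riis}. In terms of the unit direction $g/\|g\|$ used there, it is the dissipation law
\[
V(x^+)-V(x)=-\frac{\|x^+-x\|^2}{\tau\|g\|^2}
\]
with time step $\tau\|g\|^2$.

Algorithm~\ref{algo} takes this step along the Gaussian gradient estimate of Nesterov and Spokoiny \cite{nesterov}, computed from $b$ samples and normalised. We write $V'(x;\xi)$ for the directional derivative.

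\begin{algorithm}[ht]
\caption{Randomised Itoh--Abe method with $b$ samples}\label{algo}
\textbf{Input:} a ball $B_0$, a time step $\tau>0$, and $b\in\{1,2\}$.
\begin{algorithmic}
\State Draw $x^0$ uniformly from $B_0$
\For{$k=0,1,2,\dots$}
\State Draw independent $\xi_1,\dots,\xi_b\sim N(0,I)$ and set $s_i=V'(x^k;\xi_i)$
\State $g^k=-(s_1\xi_1+\dots+s_b\xi_b)/(s_1^2+\dots+s_b^2)^{1/2}$
\State Let $x^{k+1}$ be the local Itoh--Abe step from $x^k$ along $g^k$
\EndFor
\end{algorithmic}
\end{algorithm}

If $\nabla V(x^k)$ vanishes or does not exist, we set $x^{k+1}=x^k$. We will see that almost surely this convention is not invoked during the periods that we analyse.

For $b=1$ the search line is uniformly distributed, which is the random pursuit variant of \cite{riis}. For $b=2$ the direction follows Knudsen's \emph{cosine law} about $-\nabla V(x^k)$, the law of diffuse reflection in kinetic theory.

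\subsection{Related literature}

Discrete gradient methods for smooth optimisation were analysed by Grimm et al.\ \cite{grimm}, and rates were obtained by Ehrhardt et al.\ \cite{ehrhardt}. For nonsmooth, nonconvex functions the results of \cite{riis,benning} are asymptotic, as are the classical results for mesh adaptive direct search \cite{audet} and for line searches along dense directions \cite{fasano}.

Complexity for Lipschitz functions is usually measured by Goldstein's notion of $(\delta,\eps)$-stationarity \cite{goldstein}, since getting close to a point with a small subgradient is intractable \cite{ks22}. With gradients, $\widetilde O(L^2\Delta/(\delta\eps^3))$ queries suffice \cite{zhang,davis,cutkosky}. The methods of \cite{zhang,davis} decrease $V$ in their outer loop, but find each direction by an inner loop that aggregates gradients from a $\delta$-ball. With function values, Lin, Zheng and Jordan \cite{lin} obtained the order $n^{3/2}\delta^{-1}\eps^{-4}$ by randomised smoothing. Kornowski and Shamir \cite{ks24} improved this to $O(nL^2\Delta/(\delta\eps^3))$ by combining smoothing with the momentum scheme of \cite{cutkosky}. These two methods are not monotone.

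For descent along random lines, the bounds that we know of for this function class are exponential in $n$. Palmieri, Rinaldi and Shashaani \cite{palmieri} bound the number of points tested by a direct search with extrapolation, with a factor $\eps^{1-n}$. Greenstein and Hallak \cite{greenstein} give a bound, also exponential in $n$, for random steps with sufficient decrease.

Our analysis borrows from random billiards. It is classical that the cosine law preserves surface measure on the boundary of a fixed domain. See \cite{comets}, and \cite{cook} for the version with Maxwellian speeds. This is the basis of shake-and-bake sampling \cite{boender}, whose mixing time on smooth convex bodies was bounded by Dieker and Vempala \cite{dieker}. Evans \cite{evans} studied billiards with uniform directions, which are in general not reversible with respect to surface measure. Walls with periodic microstructure were studied by Feres \cite{feres}. In our setting the domain is a sublevel set that shrinks at every step, by an amount that depends on the step, and it is neither smooth nor convex.

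\subsection{Contributions}

We prove two results.
\begin{enumerate}
\item \emph{Two samples suffice} (Theorem~\ref{thm:upper}). Let $V$ be any coercive, locally Lipschitz function, and let $R$ be the ratio of the radius of the initial sublevel set to that of $B_0$. With $b=2$ and a suitable constant time step, the expected number of steps before a $(\delta,\eps)$-stationary iterate is
\[
O\left(\Big(n+\log\frac L\eps\Big)\frac{L^2\Delta}{\delta\eps^3}+\frac{L^2}{\eps^2}\Big(1+n\log R+\log\frac L\eps\Big)\right),
\]
with exponential tails.
\item \emph{One sample does not} (Theorem~\ref{thm:lower}). With uniform directions, for every time step there is a semialgebraic function, with $L,\Delta,\delta,\eps$ of constant size, on which $e^{cn}$ steps are needed from a random start.
\end{enumerate}
To our knowledge, the first result is the first polynomial bound on general Lipschitz functions for a memoryless descent method, by which we mean one line search per iteration in a direction chosen from slopes at the current point. Its leading term has the same order as the bound of \cite{ks24}. The cost models differ, however. As in the theory of \cite{riis}, we take the scalar equation to be solved exactly, and we count steps rather than function evaluations.

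Section~\ref{sec:background} collects background. Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bound. Section~\ref{sec:conclusion} concludes.

\section{Approximate stationarity}\label{sec:background}

We write $B_r(x)$ for the open ball, $|E|$ for Lebesgue measure, $\gamma$ for the standard Gaussian density on $\RR^n$, and $s_+=\max\{s,0\}$. Let $\calD$ be the set of points at which $V$ is differentiable. It has full measure by Rademacher's theorem. The Clarke subdifferential $\partial V$ has compact convex values, is locally bounded and outer semicontinuous, and contains $\nabla V$ on $\calD$ \cite[Chapter 2]{clarke}.

\begin{defn}[\cite{goldstein}]
Let $\partial_\delta V(x)=\co\bigcup_{\|z-x\|\le\delta}\partial V(z)$. The point $x$ is \emph{$(\delta,\eps)$-stationary} if $\partial_\delta V(x)$ has an element of norm at most $\eps$.
\end{defn}

By outer semicontinuity, the points that are not $(\delta,\eps)$-stationary form an open set. We use nonstationarity through the following standard observation.

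\begin{lem}\label{lem:descent}
Suppose that $x$ is not $(\delta,\eps)$-stationary, and let $B\subset B_\delta(x)$ be an open ball. Then there is a unit vector $u$ such that
\begin{equation}\label{eq:u}
\begin{aligned}
\inner{\nabla V(z),u}&\le-\eps &&\text{for } z\in B\cap\calD,\\
V(z+su)&\le V(z)-\eps s &&\text{for } s\ge0 \text{ and } z,\,z+su\in B.
\end{aligned}
\end{equation}
\end{lem}

\begin{proof}
Let $p^*$ be the element of least norm in $\partial_\delta V(x)$, and put $u=-p^*/\|p^*\|$. Then $\inner{p,u}\le-\|p^*\|<-\eps$ for all $p\in\partial_\delta V(x)$. This gives the first inequality. The second follows from Lebourg's mean value theorem \cite[Theorem 2.3.7]{clarke}.
\end{proof}

We also need the area formula \cite[Section 3.3]{eg}. If $\Gamma$ is a locally Lipschitz map from an open subset of $\RR^n$ to $\RR^n$, and is injective on a Borel set $E$, then for every Borel function $F\ge0$,
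\begin{equation}\label{eq:area}
\int_E F(\Gamma(z))\,|\det D\Gamma(z)|\dd z=\int_{\Gamma(E)}F(v)\dd v .
\end{equation}

\section{The two-sample method for nonsmooth optimisation}\label{sec:upper}

In this section $b=2$. No useful lower bound holds for the progress of a single step, so we follow the probability density of the iterates instead. We show that on the nonstationary region its $L^2$ norm contracts at each step, up to a factor that is paid for by the decrease of $V$. The total decrease is bounded and the sublevel set has finite volume, so this cannot go on for long.

\subsection{The transition density}

To a pair $(x,y)$ with $V(y)<V(x)$ we associate
\begin{equation}\label{eq:tg}
t=t(x,y)=\sqrt{\tau\,(V(x)-V(y))},\qquad g=g(x,y)=\frac{y-x}{t}.
\end{equation}
These are locally Lipschitz functions of the pair. We call $(x,y)$ a \emph{chord} if
\begin{equation}\label{eq:chord}
V(x+sg)<V(x)-s^2/\tau\qquad\text{for all } s\in(0,t).
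\end{equation}
Chords form a Borel set. For a chord with $x,y\in\calD$, differentiating at the two ends shows that
\[
A_0=-\inner{\nabla V(x),g}\qquad\text{and}\qquad A_1=\inner{\nabla V(y),g}+\frac{2t}{\tau}
\]
are nonnegative. For such chords we define
\begin{equation}\label{eq:J}
J(x,y)=\sqrt{2\pi}\,\gamma(g)\,\frac{\tau}{2t^{n+1}}\,A_0A_1,
\end{equation}
and we set $J=0$ for all other pairs. Integrands containing the factor $J$ are understood to vanish where $J$ does.

\begin{lem}\label{lem:density}
Let $x^k=x\in\calD$ with $\nabla V(x)\neq0$, and put $\nu=\nabla V(x)/\|\nabla V(x)\|$. Then $g^k$ has density $\sqrt{2\pi}\,\inner{-\nu,g}_+\gamma(g)$, and $x^{k+1}$ has density $J(x,\cdot)/\|\nabla V(x)\|$.
\end{lem}

\begin{proof}
Write $\xi_i=z_i\nu+\xi_i^\perp$ with $\xi_i^\perp\perp\nu$, and let $z=(z_1,z_2)$. Then
\[
g^k=-\|z\|\,\nu-\frac{z_1\xi_1^\perp+z_2\xi_2^\perp}{\|z\|}.
\]
Given $z$, the last term is a standard Gaussian vector in $\nu^\perp$. Since $\|z\|$ has density $se^{-s^2/2}$ on $(0,\infty)$, the first claim follows.

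The step maps the half-space $\{\inner{\nu,g}<0\}$ bijectively onto the set of $y$ for which $(x,y)$ is a chord and $\inner{\nu,y-x}<0$. Its inverse is $y\mapsto g(x,y)$. For $y\in\calD$ we have
\[
\nabla_yt=-\frac{\tau}{2t}\nabla V(y),\qquad D_yg=\frac1t\big(I-g\,(\nabla_yt)^T\big),\qquad \det D_yg=\frac{\tau}{2t^{n+1}}A_1 .
\]
The second claim now follows from \eqref{eq:area}.
\end{proof}

\subsection{A Liouville-type inequality}

Let $B$ be an open ball and $u$ a unit vector for which \eqref{eq:u} holds. For a parameter $\beta\ge0$, define on chords
\begin{equation}\label{eq:a}
a=\frac{2t}{\tau\eps},\qquad g^\pm=g\pm(a+\beta)u .
\end{equation}
To motivate this, suppose that $V$ decreases along $u$ at exactly the rate $\eps$. Then its sublevel sets are translates of one domain. In the frame that moves with them, an Itoh--Abe step is a parabolic flight under a constant force, and $g-au$ is the velocity on arrival. Such flights preserve phase volume. The next lemma shows that an inequality in the useful direction survives under \eqref{eq:u} alone.

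\begin{lem}\label{lem:liouville}
For every Borel function $F\ge0$ on $\RR^n$,
\begin{align}
\int_B J(x,y)\frac{F(g^+)}{\gamma(g)}\dd y&\le\sqrt{2\pi}\int_{\RR^n}\big(-\inner{\nabla V(x),v}-\beta\eps\big)_+F(v)\dd v, &&x\in B\cap\calD,\label{eq:forward}\\
\int_B J(x,y)\frac{F(g^-)}{\gamma(g)}\dd x&\le\sqrt{2\pi}\int_{\RR^n}\big(\inner{\nabla V(y),v}-\beta\eps\big)_+F(v)\dd v, &&y\in B\cap\calD.\label{eq:backward}
\end{align}
\end{lem}

\begin{proof}
We begin with \eqref{eq:backward}. Fix $y$. We claim that $x\mapsto g^-$ is injective on the set of $x\in B$ for which $(x,y)$ is a chord. Suppose that two such points $x_1,x_2$, with associated quantities $t_i,g_i,a_i$, have the same image. Then $g_2=g_1+(a_2-a_1)u$. If $t_1=t_2$, then $x_1=x_2$. Otherwise we may assume that $t_1<t_2$. The point
\[
z=y-t_1g_2=x_2+(t_2-t_1)g_2=x_1-t_1(a_2-a_1)u
\]
lies strictly between $x_2$ and $y$, hence in $B$. By \eqref{eq:u},
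\[
V(z)\ge V(x_1)+\eps t_1(a_2-a_1)=V(y)+\frac{2t_1t_2-t_1^2}{\tau}.
\]
But \eqref{eq:chord} for the chord $(x_2,y)$ gives
\[
V(z)<V(x_2)-\frac{(t_2-t_1)^2}{\tau}=V(y)+\frac{2t_1t_2-t_1^2}{\tau}.
\]
This contradiction proves the claim.

For $x\in\calD$ we have $\nabla_xt=\frac{\tau}{2t}\nabla V(x)$ and $D_xg^-=-\frac1t\big(I+(g+au)(\nabla_xt)^T\big)$. Since $2t/\tau=a\eps$, the first line of \eqref{eq:u} gives
\[
|\det D_xg^-|=\frac{\tau}{2t^{n+1}}\Big|A_0-a\big(\eps+\inner{\nabla V(x),u}\big)\Big|\ge\frac{\tau}{2t^{n+1}}A_0 .
\]
It also gives
\[
0\le A_1=\inner{\nabla V(y),g^-}+(a+\beta)\inner{\nabla V(y),u}+a\eps\le\inner{\nabla V(y),g^-}-\beta\eps .
\]
Inserting these two bounds in \eqref{eq:J} and applying \eqref{eq:area} proves \eqref{eq:backward}.

For \eqref{eq:forward}, fix $x$. Suppose that two chords $(x,y_1)$ and $(x,y_2)$ in $B$ have the same $g^+$, so that $g_1=g_2+(a_2-a_1)u$. Again $t_1=t_2$ forces $y_1=y_2$. If $t_1<t_2$, then $z=x+t_1g_2$ lies in $B$ and $y_1=z+t_1(a_2-a_1)u$. Hence
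\[
V(y_1)\le V(z)<V(x)-t_1^2/\tau=V(y_1),
\]
which is absurd. So $y\mapsto g^+$ is injective. For $y\in\calD$ its derivative is $\frac1t\big(I-(g-au)(\nabla_yt)^T\big)$, and therefore
\[
\det D_yg^+=\frac{\tau}{2t^{n+1}}\big(A_1-a\inner{\nabla V(y),u}\big)\ge\frac{\tau}{2t^{n+1}}A_1 .
\]
Moreover,
\[
0\le A_0=-\inner{\nabla V(x),g^+}+(a+\beta)\inner{\nabla V(x),u}\le-\inner{\nabla V(x),g^+}-\beta\eps .
\]
We conclude by \eqref{eq:area} as before.
\end{proof}

\subsection{Contraction on the nonstationary region}

We fix the following notation for the rest of the section. Let
\[
\Omega=\{x: V(x)\le\textstyle\sup_{B_0}V\},\qquad \Delta=\sup_{B_0}V-\min V,
\]
and let $L$ bound the norms of the Clarke subgradients of $V$ on the compact set $\Omega$. For $\eps\in(0,L]$, put
\begin{equation}\label{eq:params}
\alpha=\frac\eps L,\qquad m=2n+8\log\frac L\eps+20,\qquad r=m\tau\eps,
\end{equation}
and let $\delta\ge2r$. Let $U$ be the set of points of $\Omega$ that are not $(\delta,\eps)$-stationary. On $U\cap\calD$ we have $\eps<\|\nabla V\|\le L$. We work with the measure
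\[
\mu(\mathrm dx)=\|\nabla V(x)\|\dd x,
\]
and write $\|\cdot\|_\mu$ for the norm of $L^2(\mu)$. By the coarea formula, $\mu$ is surface measure on the level sets, integrated over the levels.

\begin{lem}\label{lem:local}
Let $B$ be an open ball of radius $r$, and let $f,h\ge0$ vanish outside $B\cap U$. Then
\begin{align}
\iint f(x)h(y)\,J\,e^{-a^2}\dd x\dd y&\le e^{-\alpha^2/4}\,\|f\|_\mu\|h\|_\mu,\label{eq:local1}\\
\iint f(x)h(y)\,J\,e^{-a^2+\|g\|^2/4}\dd x\dd y&\le 2^{(n+1)/2}\,\|f\|_\mu\|h\|_\mu .\label{eq:local2}
\end{align}
\end{lem}

\begin{proof}
We may assume that $B$ meets $U$. Since $\delta\ge 2r$, Lemma~\ref{lem:descent} provides a vector $u$ satisfying \eqref{eq:u} on $B$.

We apply Schur's test. For $\theta\in\{0,1/4\}$ let $F(v)=\gamma(v)e^{\theta\|v\|^2}$ and $w_\pm=F(g^\pm)/\gamma(g)$. By Lemma~\ref{lem:liouville} and rotational invariance, for $x,y\in B\cap U\cap\calD$,
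\[
\int_BJw_+\dd y\le C\|\nabla V(x)\|,\qquad \int_BJw_-\dd x\le C\|\nabla V(y)\|,
\]
where $C=\sqrt{2\pi}\int(v_1-\beta\alpha)_+F(v)\dd v$. By the Cauchy--Schwarz inequality,
\[
\iint f(x)h(y)\,J\sqrt{w_+w_-}\dd x\dd y\le C\,\|f\|_\mu\|h\|_\mu .
\]
The parallelogram law gives
\[
\sqrt{w_+w_-}=\exp\Big(\theta\|g\|^2-\big(\tfrac12-\theta\big)(a+\beta)^2\Big)\ge\exp\big(\theta\|g\|^2-a^2-\beta^2\big).
\]

For $\theta=1/4$ and $\beta=0$ we have $C=2^{(n+1)/2}$, which proves \eqref{eq:local2}.

For $\theta=0$ we have $C=\Psi(\beta\alpha)$, where $\Psi(z)=\int_0^\infty se^{-(s+z)^2/2}\dd s$. The function $\Psi$ is log-concave, being a marginal of a log-concave function. Since $\Psi(0)=1$ and $\Psi'(0)=-\sqrt{\pi/2}<-1$, we get $\Psi(z)\le e^{-z}$ for $z\ge0$. The choice $\beta=\alpha/2$ gives $Ce^{\beta^2}\le e^{-\alpha^2/4}$, which proves \eqref{eq:local1}.
\end{proof}

The vector $u$ does not appear in \eqref{eq:local1} or \eqref{eq:local2}. We can therefore patch these estimates together without any control on how $u$ varies from ball to ball. We use a continuous quadratic partition of unity, in the spirit of IMS localisation for Schr\"odinger operators \cite[Section 3.1]{cycon}.

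\begin{prop}\label{prop:global}
If $f,h\ge0$ vanish outside $U$, then
\[
\iint f(x)h(y)\,J\,e^{-2a^2}\dd x\dd y\le e^{-\alpha^2/6}\,\|f\|_\mu\|h\|_\mu .
\]
\end{prop}

\begin{proof}
Let $\zeta=2^{n/2}e^{-m/4}$. By \eqref{eq:params}, $\zeta\le\alpha^2/100$. By \eqref{eq:tg} and \eqref{eq:a},
\begin{equation}\label{eq:length}
a\|g\|=2m\,\|x-y\|/r .
\end{equation}
We treat short and long chords separately.

\emph{Chords with $\|x-y\|\le r$.} Let $\chi$ be the square root of the density of $N(0,\sigma^2I)$, where $\sigma=r/(2\sqrt m)$. For $c\in\RR^n$, put $\chi_c=\chi(\cdot-c)\one_{B_r(c)}$. We have
\[
\chi(x-c)\chi(y-c)=e^{-Q}\chi\Big(c-\frac{x+y}2\Big)^2,\qquad Q=\frac{\|x-y\|^2}{8\sigma^2}=\frac{a^2\|g\|^2}{8m}\le\frac m2 .
\]
Both $x$ and $y$ lie in $B_r(c)$ when $\|c-(x+y)/2\|<r/2$. For $\xi\sim N(0,I)$, Markov's inequality gives
\[
\PP(\sigma\|\xi\|\ge r/2)=\PP(\|\xi\|^2\ge m)\le e^{-m/4}\,\EE e^{\|\xi\|^2/4}=\zeta .
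\]
Hence $\int\chi_c(x)\chi_c(y)\dd c\ge(1-\zeta)e^{-Q}$.

If $\|g\|^2\le8m$, then $Q\le a^2$. Otherwise $Q\le m/2\le\|g\|^2/4-3m/2$. In both cases,
\[
e^{-2a^2}\le\frac{e^{-a^2}\big(1+e^{\|g\|^2/4-3m/2}\big)}{1-\zeta}\int\chi_c(x)\chi_c(y)\dd c .
\]
We apply Lemma~\ref{lem:local} to $\chi_cf$ and $\chi_ch$ and integrate over $c$. Since $\int\chi_c(x)^2\dd c\le1$ for every $x$, we have $\int\|\chi_cf\|_\mu\|\chi_ch\|_\mu\dd c\le\|f\|_\mu\|h\|_\mu$. Also $2^{(n+1)/2}e^{-3m/2}\le\zeta$. So the short chords contribute at most
\[
\frac{e^{-\alpha^2/4}+\zeta}{1-\zeta}\,\|f\|_\mu\|h\|_\mu .
\]

\emph{Chords with $\|x-y\|>r$.} Here \eqref{eq:length} implies $1/a\le\|g\|$. For $x,y\in U\cap\calD$ we therefore have
\[
A_0\le L\|g\|,\qquad \frac{\tau A_1}{2t}\le1+\frac{\|g\|}{a\alpha}\le\frac{1+\|g\|^2}{\alpha},\qquad t^{-n}=\frac{\|g\|^n}{\|x-y\|^n}.
\]
We split the factor $e^{-\|g\|^2/2}$ in $J$ into three parts and use
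\[
\|g\|^ne^{-\|g\|^2/4}\le(2n/e)^{n/2},\qquad \|g\|(1+\|g\|^2)e^{-\|g\|^2/8}\le11,\qquad \|g\|^2/8+2a^2\ge a\|g\| .
\]
Together with \eqref{eq:length}, this gives $Je^{-2a^2}\le k(x-y)$, where
\[
k(v)=11\sqrt{2\pi}\,\frac L\alpha\Big(\frac n{\pi e}\Big)^{n/2}\|v\|^{-n}e^{-2m\|v\|/r}\,\one_{\{\|v\|>r\}} .
\]
The unit sphere has area at most $n(2\pi e/n)^{n/2}$, and $m\ge2n$. Hence
\[
\int k(v)\dd v\le11\sqrt{2\pi}\,\frac L\alpha\,2^{n/2}\frac{n}{2m}e^{-2m}\le7\eps\alpha^{-2}e^{-7m/4}\zeta\le\eps\zeta .
\]
By Young's convolution inequality and the bound $\|\nabla V\|>\eps$ on $U$, the long chords contribute at most $\zeta\|f\|_\mu\|h\|_\mu$.

Finally, $e^{-\alpha^2/4}\le1-0.22\alpha^2$ because $\alpha\le1$. The sum of the two constants is thus at most
\[
e^{-\alpha^2/4}+4\zeta\le1-0.18\alpha^2\le e^{-\alpha^2/6}.\qedhere
\]
\end{proof}

\subsection{Complexity result}

\begin{thm}\label{thm:upper}
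Let $V$ be locally Lipschitz and coercive, and run Algorithm~\ref{algo} with $b=2$ and any $\tau>0$. Let $\eps\in(0,L]$, $m=2n+8\log(L/\eps)+20$ and $\delta\ge2m\tau\eps$. Let $N$ be the index of the first $(\delta,\eps)$-stationary iterate. Then for every integer $K\ge0$,
\begin{equation}\label{eq:tail}
\PP(N>K)\le\Big(\frac{L|\Omega|}{\eps|B_0|}\Big)^{1/2}\exp\Big(\frac{8\Delta}{\tau\eps^2}-\frac{\eps^2K}{6L^2}\Big).
\end{equation}
In particular, for $\tau=\delta/(2m\eps)$,
\begin{equation}\label{eq:mean}
\EE N\le\frac{96\,mL^2\Delta}{\delta\eps^3}+\frac{L^2}{\eps^2}\Big(3\log\frac{L|\Omega|}{\eps|B_0|}+7\Big).
\end{equation}
\end{thm}

\begin{proof}
All iterates lie in $\Omega$, so $N>k$ means that $x^0,\dots,x^k\in U$. Consider the measures
\[
\pi_k(E)=\EE\Big[\exp\Big(-\frac{8\,(V(x^0)-V(x^k))}{\tau\eps^2}\Big);\ N>k,\ x^k\in E\Big].
\]
The measure $\pi_0$ has density $f_0=\one_{B_0\cap U}/(|B_0|\,\|\nabla V\|)$ with respect to $\mu$, and $\|f_0\|_\mu^2\le1/(\eps|B_0|)$.

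Suppose that $\pi_k$ has a density $f_k$ with respect to $\mu$. Then it is carried by $U\cap\calD$, where Lemma~\ref{lem:density} applies. By \eqref{eq:tg} and \eqref{eq:a},
\[
2a^2=\frac{8\,(V(x)-V(y))}{\tau\eps^2}.
\]
It follows that $\pi_{k+1}$ has the density
\[
f_{k+1}(y)=\frac{\one_U(y)}{\|\nabla V(y)\|}\int f_k(x)\,J(x,y)\,e^{-2a^2}\dd x .
\]
By Proposition~\ref{prop:global} and duality, $\|f_{k+1}\|_\mu\le e^{-\alpha^2/6}\|f_k\|_\mu$. Since $V(x^0)-V(x^K)\le\Delta$ and $\mu(U)\le L|\Omega|$, we obtain
\[
e^{-8\Delta/(\tau\eps^2)}\,\PP(N>K)\le\pi_K(U)\le\mu(U)^{1/2}\|f_K\|_\mu\le\Big(\frac{L|\Omega|}{\eps|B_0|}\Big)^{1/2}e^{-\alpha^2K/6}.
\]
This is \eqref{eq:tail}. Write its right-hand side as $e^{\Lambda-\alpha^2K/6}$, where $\Lambda\ge0$. Then
\[
\EE N\le1+\int_0^\infty\min\{1,e^{\Lambda-\alpha^2s/6}\}\dd s=1+6\alpha^{-2}(\Lambda+1),
\]
which gives \eqref{eq:mean}.
\end{proof}

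\begin{rem}
The algorithm does not use $L$, $\Delta$, $\delta$ or $\eps$. For any fixed $\tau$, the bound \eqref{eq:tail} holds for all $\eps$ simultaneously, and gives $O(L^2\Delta/(\tau\eps^4))$ steps as $\eps\to0$, with $\delta=2m\tau\eps$. The radius of $B_0$ enters only through its logarithm, so a very small perturbation of a given starting point is enough. The theorem does not identify the stationary iterate, but every later iterate has an objective value that is at least as good.
\end{rem}

\begin{rem}
In \cite{riis} the time steps for unit directions lie in an interval $[\tau_{\min},\tau_{\max}]$. Ours are $\tau\|g^k\|^2$, where $\|g^k\|^2$ has the $\chi^2_{n+1}$ law regardless of $x^k$. To meet that requirement, redraw $g^k$ until $\|g^k\|^2$ falls in a fixed compact subinterval of $(0,\infty)$ of probability at least $e^{-\alpha^2/12}$. This multiplies the transition density by at most $e^{\alpha^2/12}$, so \eqref{eq:tail} holds with $12$ in place of $6$.
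\end{rem}

\begin{rem}
The choice of the smallest root was used in the injectivity arguments of Lemma~\ref{lem:liouville}. If $V+\frac M2\|\cdot\|^2$ is convex and $M\tau\|g\|^2<2$, then \eqref{eq:step} has only one positive root, so any bracketing solver converges to the right one.
\end{rem}

\section{Necessity of the second sample}\label{sec:lower}

For $b=1$, the direction is a standard Gaussian vector conditioned to point downhill. The factor $A_0$ is then missing from \eqref{eq:J}, and the proof of \eqref{eq:backward} breaks down. We now show that the conclusion of Theorem~\ref{thm:upper} fails too.

To cover both normalisations, let $t$ be the smallest positive solution of
\begin{equation}\label{eq:omega}
V(x+tg)-V(x)=-\omega t^2,\qquad\text{where}\quad \omega=\frac1\tau\quad\text{or}\quad\omega=\frac{\|g\|^2}{n\tau}.
\end{equation}
The first choice is Algorithm~\ref{algo} with $b=1$. The second is the method of \cite{riis} with uniformly distributed unit directions, constant time step $n\tau$ and local steps. We call either one the \emph{one-sample method}.

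\subsection{A ratchet}

Write $x=(x_1,x_2,z)\in\RR\times\RR\times\RR^{n-2}$ and $w=\|z\|$. Let $\lambda=1/20$. For $\eta>0$, let $\phi$ be a continuous, $\eta$-periodic sawtooth function with minimum $0$. Each period consists of a \emph{steep} piece of slope $-1$ and a \emph{gentle} piece of slope $\lambda$. Thus $0\le\phi\le\eta$. For $\kappa\in(0,1/4]$, define
\begin{equation}\label{eq:W}
W(x)=\|z\|+\phi(x_1)+\kappa(x_1-x_2).
\end{equation}
This function is $2$-Lipschitz and decreases at the rate $\kappa$ along $x_2$ everywhere. The asymmetric teeth make the one-sample method drift towards larger $x_1$. As $W$ cannot increase, this pushes the iterates onto the ridge $z=0$, where almost all directions give tiny steps.

Call $x$ \emph{generic} if $z\ne0$ and $x_1$ is not a breakpoint of $\phi$. For $n\ge4$, a step for $W$ from a generic point almost surely ends at a generic point. Indeed, write $g=(g_1,g_2,g_z)$. The search line meets the ridge only if $g_z$ is parallel to $z$. Landing on a given breakpoint determines $t$ from $g_1$, and then \eqref{eq:omega} is a nontrivial polynomial equation for $g_2$.

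At a generic point, let $g_0=\inner{g_z,z}/w$ and define the event
\[
G=\{\|g_z\|^2-g_0^2\ge n/2,\ \ \|g\|^2\le2n\}.
\]
It is invariant under $g\mapsto-g$. By the standard $\chi^2$ tail bounds, $\PP(G^c)\le e^{-c_0n}$ for an absolute constant $c_0>0$ and all large $n$.

\begin{lem}\label{lem:short}
Let $S=|g_0|+|g_1|+|g_2|$. On $G$, the step for $W$ satisfies
\[
t\le\frac{8(w+\eta)S}{n}+\sqrt{\frac{8\eta(w+\eta)}{n}},\qquad \|x^+-x\|\le32(w+\eta).
\]
\end{lem}

\begin{proof}
Since $W(x^+)\le W(x)$, we have $\|z+tg_z\|\le w+\eta+\kappa t|g_1-g_2|$. We square this and use $\|g_z\|^2\ge n/2$ and $\kappa^2(g_1-g_2)^2\le n/4$. The result is
\[
nt^2/4\le2(w+\eta)St+2\eta(w+\eta),
\]
which gives the first bound. The second follows because $S\le\sqrt3\|g\|$ and $\|g\|^2\le2n$.
\end{proof}

Let $\Sigma$ be the set of points for which $x_1$ lies in the interior of a steep piece. We use the Lyapunov function
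\[
\Phi=H\cdot\Big(1-\frac{\kappa}{4n}\one_\Sigma\Big),\qquad\text{where}\quad H(x)=w+\phi(x_1).
\]
It satisfies $w/2\le\Phi\le w+\eta$.

\begin{lem}\label{lem:drift}
There is an absolute constant $\kappa\in(0,1/4]$ with the following property. If $n\ge1/\kappa$ and $x$ is generic with $n\eta/\kappa\le w\le\kappa n\tau$, then one step of the one-sample method for $W$ satisfies
\[
\EE\big[\Phi(x^+)-\Phi(x);\,G\big]\le-\frac{\kappa w}{1000\,n}.
\]
\end{lem}

\begin{proof}
Let $T=nt/(2w)$. Since $W$ decreases, $H(x^+)\le H(x)-\kappa t(g_1-g_2)$. Therefore
\begin{equation}\label{eq:three}
\frac{n}{\kappa w}\EE\big[\Phi(x^+)-\Phi(x);G\big]\le-2\,\EE\big[T(g_1-g_2);G\big]-\frac{\EE[H(x^+)\one_\Sigma(x^+);G]}{4w}+\frac{H(x)\one_\Sigma(x)}{4w}.
\end{equation}
Suppose that the lemma is false. Then there is a sequence of instances with $\kappa\to0$ along which the left-hand side of \eqref{eq:three} exceeds $-1/1000$. Along this sequence $n\to\infty$, $n\eta/w\to0$, $w/(n\tau)\to0$ and $H(x)/w\to1$.

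Define the slopes of the horizon in the two directions by
\[
\ell_\pm=\sup_{s>0}\frac{\phi(x_1\pm s)-\phi(x_1)}{s}\in[0,1].
\]
By periodicity, the suprema may be restricted to $s\le\eta$. We always have $\ell_+\le\lambda$, and $\ell_-=1$ if $x\in\Sigma$. Passing to a subsequence, we may assume that $\ell_\pm\to\bar\ell_\pm$ and that $\one_\Sigma(x)$ is constant.

It is convenient to let $g$ be an unconditioned Gaussian vector, and to put $t=0$ when it does not point downhill. Expectations for the method are then twice the Gaussian expectations over downhill directions. We realise all instances on one probability space, with the same $(g_0,g_1,g_2)$ throughout and with $\|g_z\|^2/n\to1$ almost surely. Then $\one_G\to1$ almost surely.

Let $\psi(s)=W(x+sg)-W(x)+\omega s^2$. We have
\[
\|z+sg_z\|-w=\frac{2wsg_0+s^2\|g_z\|^2}{\|z+sg_z\|+w},
\]
and $\omega\le2/\tau$ on $G$. Hence, almost surely, for every fixed $M$,
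\begin{equation}\label{eq:expansion}
\frac{\psi(s)}s=g_0+\frac{ns}{2w}+\frac{\phi(x_1+sg_1)-\phi(x_1)}{s}+o(1)\qquad\text{uniformly in } 0<s\le\frac{Mw}{n}.
\end{equation}

We now find the limit of $T$. Let $\bar\ell=\bar\ell_+$ if $g_1>0$, and $\bar\ell=\bar\ell_-$ if $g_1<0$.
\begin{itemize}
\item Suppose that $g_0+\bar\ell|g_1|>0$. By \eqref{eq:expansion}, eventually $\psi(s)>0$ for some $s\le\eta/|g_1|$. Hence $T\to0$.
\item Suppose that $g_0+\bar\ell|g_1|<0$. For $ns/(2w)\le\sqrt\kappa$, the expression \eqref{eq:expansion} is at most $g_0+\bar\ell|g_1|+o(1)$, which is negative. For $ns/(2w)\ge\sqrt\kappa$, the term involving $\phi$ has size at most $\eta/s\le\sqrt\kappa$. Hence $T\to-g_0$.
\end{itemize}
The limit does not depend on $g_2$, and Lemma~\ref{lem:short} gives $T\le8S+1$ on $G$. In polar coordinates one finds that the Gaussian integral of $|g_0g_1|$ over $\{g_1>0,\ g_0<-\ell g_1\}$ equals $1/(2\pi(1+\ell^2))$. By dominated convergence, the expectation for the method satisfies
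\begin{equation}\label{eq:limit}
\EE\big[T(g_1-g_2);G\big]\to\frac1\pi\Big(\frac1{1+\bar\ell_+^2}-\frac1{1+\bar\ell_-^2}\Big).
\end{equation}

If $x\in\Sigma$, it follows that the upper limit of \eqref{eq:three} is at most
\[
-\frac2\pi\Big(\frac1{1+\lambda^2}-\frac12\Big)+\frac14<-0.06,
\]
a contradiction.

If $x\notin\Sigma$, then $x_1$ lies inside a gentle piece, and the limit in \eqref{eq:limit} is at least $-\lambda^2/\pi$. Consider directions with $g_1<0$ and $0<g_0<\lambda|g_1|$. Until $x_1+sg_1$ reaches the bottom of the gentle piece, $\psi(s)/s=g_0-\lambda|g_1|+o(1)$ is negative. Inside the adjacent steep piece, $\phi$ returns to the value $\phi(x_1)$, and there $\psi(s)/s=g_0+o(1)$ is positive. So eventually $x^+\in\Sigma$. Also $H(x^+)\ge w$, because $g_0>0$. These directions have Gaussian measure $\arctan(\lambda)/(2\pi)$. By Fatou's lemma, the upper limit of \eqref{eq:three} is at most
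\[
\frac{2\lambda^2}\pi-\frac{\arctan\lambda}{4\pi}<-0.002,
\]
again a contradiction.
\end{proof}

\subsection{Exponential lower bound}

\begin{thm}\label{thm:lower}
There are absolute constants $c,\eps_0,n_0>0$ with the following property. Let $n\ge n_0$ and $\tau>0$, and let $B_0$ be the ball of radius $\rho=c\min\{1/n,\,n\tau\}$ about the origin. Then there is a coercive, semialgebraic, $3$-Lipschitz function $V$, with $\Delta\le14$ and $\Omega\subset B_5(0)$, on which the one-sample method started uniformly in $B_0$ satisfies
\[
\PP\big(\text{no $x^k$ with $k\le e^{cn}$ is $(1,\eps_0)$-stationary}\big)\ge\tfrac12 .
\]
\end{thm}

\begin{proof}
Take $\kappa$ from Lemma~\ref{lem:drift}, and set
\[
\eps_0=\frac\kappa2,\qquad c=\min\Big\{\frac{c_0}2,\,10^{-7}\kappa\Big\},\qquad K=\lceil e^{cn}\rceil,\qquad \eta=\frac{\kappa\rho}{68Kn}.
\]
Let $V(x)=\max\{W(x),\,3\|x\|-12\}$. Since $-\|x\|/2\le W(x)\le2\|x\|+1$, we have $V=W$ on $B_3(0)$ and $V(x)=3\|x\|-12$ for $\|x\|\ge13$. The stated properties of $V$ follow. For $\|x\|\le1$, every element of $\partial_1V(x)$ has second coordinate $-\kappa$, so $x$ is not $(1,\eps_0)$-stationary. The iterations for $V$ and for $W$ agree as long as the latter stays in the unit ball. It therefore suffices to show that the iteration for $W$ stays there for $K$ steps, with probability at least $1/2$.

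If $w<n\eta/\kappa$, then Lemma~\ref{lem:short} gives $\Phi(x^+)\le33(w+\eta)\le66n\eta/\kappa$ on $G$. Combining this with Lemma~\ref{lem:drift}, at every generic point with $w\le\kappa n\tau$ we have
\begin{equation}\label{eq:driftall}
\EE\big[\Phi(x^+)-\Phi(x);G\big]\le-\frac{\kappa w}{1000\,n}+\frac{67n\eta}\kappa .
\end{equation}
Let $w_k$ be the value of $w$ at $x^k$, and let $I_k$ be the indicator that $G$ occurs at each of the steps $0,\dots,k-1$. Let $\vartheta$ be the smaller of $K$ and the first index with $w_k>\kappa n\tau$. Summing \eqref{eq:driftall} and using $\Phi\ge0$, we obtain
\[
\EE\big[I_\vartheta\Phi(x^\vartheta)\big]+\frac\kappa{1000\,n}\,\EE\sum_{k<\vartheta}I_kw_k\le\rho+\eta+\frac{67Kn\eta}\kappa\le2\rho .
\]
The first term gives
\[
\PP(I_\vartheta=1,\ \vartheta<K)\le\frac{4\rho}{\kappa n\tau}\le0.01 .
\]
The second term and Lemma~\ref{lem:short} give
\[
\EE\sum_{k<\vartheta}I_{k+1}\|x^{k+1}-x^k\|\le32\Big(\frac{2000\,n\rho}\kappa+K\eta\Big)\le0.01,
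\]
so this sum exceeds $1/2$ with probability at most $0.02$. Finally, $\PP(I_K=0)\le Ke^{-c_0n}\le0.1$ for large $n$. With probability at least $1/2$ we thus have $I_K=1$, $\vartheta=K$, and a path of total length at most $1/2$. Since $\rho\le1/2$, such a path stays in the unit ball.
\end{proof}

For a direct comparison, take $L=3$, $\eps=\eps_0$ and $\tau=1/(2m\eps_0)$, so that $\rho$ is of order $1/n$. On the same function, from the same initial distribution and with the same time step, Algorithm~\ref{algo} needs at least $e^{cn}/2$ steps in expectation when $b=1$. By \eqref{eq:mean}, it needs $O(n\log n)$ steps when $b=2$.

\section{Conclusion}\label{sec:conclusion}

The dissipation law of the Itoh--Abe scheme is enough for asymptotic stationarity, but not for efficiency in high dimension. If the direction follows the cosine law, which costs one more slope per step, then the scheme also inherits a form of phase volume preservation. The two structures together give a step count that is linear in the dimension on every coercive, locally Lipschitz function.

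Our results concern exact slopes and exact local steps. It remains open to bound the number of function evaluations when the slopes are replaced by finite differences and \eqref{eq:step} is solved approximately. We also do not know whether a different rule for selecting the root can make the one-sample method polynomial on all Lipschitz functions.

\end{document}
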